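\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\N{\mathbb N}
\def\C{\mathcal C}
\def\PP{\mathcal P}
\def\Nul{\mathcal N}
\def\Mgr{\mathcal M}
\def\bb{\mathfrak b^{\mathrm{Lc}}}
\def\dd{\mathfrak d^{\mathrm{Lc}}}
\def\cc{\mathfrak c}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\add}{add}
\DeclareMathOperator{\non}{non}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cof}{cof}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Size and Separability of Predictable Families of Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider forecasting the probabilities of a discrete-valued sequence whose law is only known to lie in a given family $\C$. The family is called predictable if one predictor has vanishing expected average KL error on each of its members. All countable families are predictable, and we ask whether countability is the real limit. We identify the least size of an unpredictable family, and the least number of predictors that together predict all processes, with two known combinatorial cardinals. For a countably infinite alphabet they are the additivity and the cofinality of Lebesgue measure. In particular, the usual axioms of set theory (ZFC) do not decide whether every family of $\aleph_1$ processes is predictable. The two numbers stay the same if, in place of $o(n)$ expected loss, one demands $O(\log\log n)$ regret on every individual sequence. The main tool is a finite-time reduction from competing with an arbitrary predictor on all sequences to predicting one stochastic process.

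We then settle whether predictability is a form of separability, as it is for prediction in total variation. No Borel notion of a dense subset characterizes predictable families. The existence of a metric, or of a topology, that characterizes them is independent of ZFC.
\end{abstract}

\section{Introduction}
Symbols $x_1,x_2,\dots$ from a finite alphabet $\X$ arrive one at a time, and before each of them a forecaster has to announce a probability distribution for it. The data follow an unknown measure $\mu$ on $\X^\infty$, and the forecaster succeeds if the announced probabilities approach the $\mu$-conditional ones. Nobody succeeds on all $\mu$, so one assumes that $\mu$ lies in a family $\C$, and calls the family predictable if one predictor succeeds on all of it. Unless stated otherwise, success will mean that the expected average Kullback--Leibler (KL) divergence tends to zero.

One sufficient condition for predictability uses nothing about the processes in $\C$ except their number: it is enough for $\C$ to be countable. The usual proof gives each process a positive weight, which cannot be done for an uncountable family. For prediction in total variation this obstacle is real, since no uncountable family of deterministic sequences can be predicted in that sense. In average KL divergence, however, a mixture can predict far more processes than it has components. So we ask: {\em how small can an unpredictable family be?} The dual question is how many predictors are needed if every process is to be predicted by one of them.

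The {\bf motivation} comes from the problem of characterizing predictable families. Ryabko~\cite{R10} proved that every predictable family is predicted by a mixture of countably many of its members. This suggests that predictability is some kind of separability. For total variation he showed that it is, while for average KL divergence he showed that separability with respect to the divergence itself is sufficient but not necessary. He mentions, without pursuing it, the possibility that some other topology gives an exact characterization. Now, every non-separable space has a non-separable subspace of size $\aleph_1$. Hence any such characterization requires an unpredictable family of size $\aleph_1$, and we are led to the question above.

{\bf Prior work.} Prediction for countable families goes back to \cite{BD62,Sol78}. The standard example of a large predictable family is that of all stationary processes~\cite{BR88}. The mixture theorem of~\cite{R10} was later extended to arbitrary families and to finite time~\cite{R19}. In~\cite{R11} the problem considered here was shown to differ from two non-realizable problems, in which the elements of $\C$ are competitors. That work also introduces a further distance, separability in which is again sufficient but not necessary for its problem; see \cite{R20} for a survey. These results test particular distances. We know of no earlier result about all possible distances, or about the least size of an unpredictable family of processes.

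In set theory, the least size of a set of deterministic sequences that defeats every guessing rule has been studied, for other criteria of success, under the name of evasion numbers \cite{Bl94,Br95,CR25}. The cardinals that arise here are instead the localization cardinals \cite{GS93,CM23}, which grew out of Bartoszy\'nski's description of the additivity of measure~\cite{Ba84}. In learning theory, Martin's axiom was used by Pestov~\cite{Pe13}. Ben-David et al.~\cite{BHMSY} gave an i.i.d.\ learning problem whose solvability is independent of ZFC, and Hart~\cite{Ha19} showed that the compression schemes involved cannot be Borel. Section~\ref{s:sep} exhibits a similar pattern. Our use of error-correcting codes follows the worst-case to average-case reductions of complexity theory~\cite{STV01}; list decoding has also been applied to cardinal invariants in~\cite{MN21}.

{\bf The results.} We first show that every predictor $\rho$ can be encoded in a single process $\hat\rho$. Any predictor $\sigma$ can be transformed, without knowing $\rho$, into one whose regret to $\rho$ on {\em every} sequence of length $n$ is at most twice the {\em expected} loss of $\sigma$ on $O(n)$ steps of $\hat\rho$, plus $O(\log n)$. In this sense a whole predictable family is no harder than one process.

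With this encoding we answer both questions exactly. That Martin's axiom makes small families predictable is a quick consequence of~\cite{Ba84}; the work lies in finding the precise thresholds. They turn out not to depend on the rate. For instance, if all families of $\kappa$ processes can be predicted with $o(n)$ expected loss, then against any $\kappa$ predictors one can guarantee regret $O(\log\log n)$ on every sequence, and likewise for any fixed number of logarithms. Thus the three problems of~\cite{R11}, although different for individual families, have the same threshold.

Next we turn to separability. We prove in ZFC that no Borel notion of density characterizes predictable families. This covers all Borel metrics and divergences, and also approximation by mixtures. Without the Borel requirement the answer depends on the axioms. Under the continuum hypothesis there is a metric whose separable sets are exactly the predictable families, while under Martin's axiom with a larger continuum no notion of density works at all. The thresholds alone do not decide the matter: a metric exists in the random model, whereas in the Cohen model, which has the same thresholds, not even a topology does.

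Section~\ref{s:pre} contains the definitions and the known facts that we use. Section~\ref{s:size} presents the reduction and computes the thresholds. Section~\ref{s:sep} deals with separability, for definable notions of density in Section~\ref{s:def} and for arbitrary ones in Section~\ref{s:arb}. Section~\ref{s:disc} lists some open questions.

\section{Preliminaries}\label{s:pre}
The alphabet $\X$ contains $0$ and $1$, and it is finite except in Theorem~\ref{th:inf}. We write $x_{1..n}$ for $x_1,\dots,x_n$. Logarithms are binary, and $\log^{(k)}$ is the $k$-fold logarithm. Both processes and predictors are elements of the set $\PP$ of probability measures on $\X^\infty$. With the weak topology (convergence of the probabilities of all words) $\PP$ is compact and metrizable. Let $\gamma$ be the uniform i.i.d.\ process and let $w_k:=1/(k(k+1))$, $k\in\N=\{1,2,\dots\}$. A distribution on $\X^n$ is regarded as a process by appending zeros. If the weights of a mixture sum to less than~1, the rest is given to $\gamma$.

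The expected cumulative KL divergence and the worst-case regret are
$$
 d_n(\mu,\rho):=\sum_{x\in\X^n}\mu(x)\log\frac{\mu(x)}{\rho(x)},\qquad
 r_n(\mu,\rho):=\sup_{x\in\X^n:\ \mu(x)>0}\log\frac{\mu(x)}{\rho(x)}.
$$
Both are non-negative and non-decreasing in $n$.

\begin{definition}
A measure $\rho$ predicts $\mu$ if $d_n(\mu,\rho)=o(n)$. It predicts a family $\C\subset\PP$ if it predicts each member of $\C$. A family is predictable if some measure predicts it.
\end{definition}

Mixing predictors shows that a countable union of predictable families is predictable. Clearly,
\begin{equation}\label{eq:tri}
 d_n(\mu,\sigma)\le d_n(\mu,\rho)+r_n(\rho,\sigma),
\end{equation}
so if $r_n(\rho,\sigma)=o(n)$ then $\sigma$ predicts everything that $\rho$ does. For $A\subset\X^n$, the data processing inequality applied to the indicator of $A$ gives
\begin{equation}\label{eq:dp}
 \mu(A)\log\frac1{\rho(A)}\le d_n(\mu,\rho)+1 .
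\end{equation}

Let $Z:=\{0,1\}^\infty$. We identify a sequence with the measure concentrated on it. All the sequences in $Z$ that $\rho$ predicts belong to
\begin{equation}\label{eq:E}
 E(\rho):=\bigcup_{N\in\N}\big\{z\in Z:\ \rho(z_{1..n})\ge2^{-n/2}\text{ for all }n\ge N\big\}.
\end{equation}
The $N$th set in this union is closed and has at most $2^{n/2}$ prefixes of each length $n\ge N$. Hence $E(\rho)$ is meager (a countable union of nowhere dense sets) and is null for the fair coin. In particular, $Z$ and $\PP$ are not predictable.

We shall need some notions from set theory, for which we refer to \cite{BJ95,Bl10}. All consistency statements assume that ZFC is consistent. Let $\cc:=2^{\aleph_0}$, and let $\Nul$ and $\Mgr$ be the collections of null and of meager subsets of $Z$. If $\mathcal I$ is one of them, then $\non(\mathcal I)$ is the least size of a set not in $\mathcal I$. Further, $\add(\mathcal I)$ and $\cov(\mathcal I)$ are the least numbers of sets in $\mathcal I$ whose union, respectively, is not in $\mathcal I$ and equals $Z$. Finally, $\cof(\mathcal I)$ is the least number of sets in $\mathcal I$ such that each set in $\mathcal I$ is contained in one of them. All these cardinals lie between $\aleph_1$ and $\cc$. The continuum hypothesis (CH) says that $\cc=\aleph_1$. Martin's axiom (MA) is consistent with $\neg$CH and implies $\add(\Nul)=\cc$.

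\begin{definition}[localization cardinals]
A slalom is a sequence of sets $S=(S_m)_{m\in\N}$ with $|S_m|\le m$. It captures a function $f$ on $\N$ if $f(m)\in S_m$ for all but finitely many $m$. Let $F:=\prod_{m\in\N}\{0,1\}^m$. Denote by $\bb$ the least size of a subset of $F$ whose members are not all captured by one slalom. Denote by $\dd$ the least number of slaloms such that each $f\in F$ is captured by one of them.
\end{definition}
In the notation of \cite{CM23} these are $\bb_{b,h}$ and $\dd_{b,h}$ with $b(m)=2^m$ and $h(m)=m$.

\begin{theorem}[\cite{Ba84}; see also \cite{BJ95,CM23}]\label{th:ba}
If $F$ is replaced by $\N^\N$ in the definition above, the two cardinals become $\add(\Nul)$ and $\cof(\Nul)$. The same two cardinals are obtained if both functions and slaloms are replaced by summable sequences of non-negative reals, where $b$ captures $a$ if $a(m)\le b(m)$ for all but finitely many~$m$.
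\end{theorem}

\section{The size of unpredictable families}\label{s:size}
We begin with the reduction, which involves no set theory, and then use its ingredients to compute the thresholds.

\begin{theorem}\label{th:red}
Let $a:=\lceil\log|\X|\rceil$. There are maps $\rho\mapsto\hat\rho$ and $\sigma\mapsto\sigma^*$ from $\PP$ to $\PP$ such that, for all $\rho,\sigma\in\PP$ and all $n\in\N$,
\begin{equation}\label{eq:red}
 r_n(\rho,\sigma^*)\le 2\,d_{48an}(\hat\rho,\sigma)+4\log(6an)+7 .
\end{equation}
In particular, if $\sigma$ predicts the process $\hat\rho$, then $\sigma^*$ predicts every process that $\rho$ predicts.
\end{theorem}

Note that $\sigma^*$ does not depend on $\rho$, and that one $\sigma$ may predict $\hat\rho$ for many different $\rho$. The difficulty is that a description of $\rho$ on $\X^n$ takes exponentially many bits, while $\hat\rho$ has only $O(n)$ steps in which to display it. The idea is to write the description as a polynomial, and to let $\hat\rho$ output the value of this polynomial at one random point. To forecast this output, a predictor must narrow down the value at most points, and this leaves few candidates for the polynomial. The counting below is the usual Johnson-type bound for Reed--Solomon codes.

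\begin{lemma}\label{l:enc}
Let $K_j:=2^{2^j}$. One can assign a process $\mu_g$ to each $g\in\prod_{j\in\N}\{0,1\}^{K_j}$, and a set $\Lambda_{j,L}(\sigma)\subset\{0,1\}^{K_j}$ of fewer than $L$ words to each $\sigma\in\PP$, $j\in\N$ and integer $1\le L\le K_j/2$, so that
$$
 g_j\in\Lambda_{j,L}(\sigma)\quad\text{whenever}\quad \log L\ge 2\,d_{2^{j+3}}(\mu_g,\sigma)+4 .
$$
\end{lemma}
\begin{proof}
{\em Step 1: the process.} Divide time into consecutive segments, the $j$th of length $2^{j+2}$. It ends before time $2^{j+3}$. For a given $j$ write $K:=K_j$ and $q:=K^2$, and identify the field $\mathbb F_q$ with the set of binary words of length $2^{j+1}$. A point of $\mathbb F_q^2$ then fills the $j$th segment. For $s\in\{0,1\}^K$ let $\Gamma_s\subset\mathbb F_q^2$ be the graph of the polynomial $u\mapsto\sum_{i=1}^Ks_iu^{i-1}$. Each graph has $q$ points, and the graphs of two different words share fewer than $K$ points. Under $\mu_g$ the segments are independent, and the $j$th is uniformly distributed on $\Gamma_{g_j}$.

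{\em Step 2: the list.} Let $\sigma_j$ be the marginal distribution of the $j$th segment under $\sigma$. Put
$$
 T:=\Big\{y\in\mathbb F_q^2:\ \sigma_j(y)\ge\frac4{qL}\Big\},\qquad
 \Lambda_{j,L}(\sigma):=\big\{s:\ |\Gamma_s\cap T|\ge q/2\big\}.
$$
Then $|T|\le qL/4$. If the list contained $L$ different words, then inclusion--exclusion and $(L-1)K<q/2$ would give
$$
 |T|\ge \frac{Lq}2-\frac{L(L-1)}2K>\frac{qL}4,
$$
which is impossible.

{\em Step 3: the list contains $g_j$.} Let $d:=d_{2^{j+3}}(\mu_g,\sigma)$ and $B:=\Gamma_{g_j}\setminus T$. The $j$th segment falls in $B$ with $\mu_g$-probability $|B|/q$ and with $\sigma$-probability at most $4/L$. By~(\ref{eq:dp}) we have $(|B|/q)\log(L/4)\le d+1$. Since $\log(L/4)\ge2(d+1)$, it follows that $|B|\le q/2$.
\end{proof}

We also need finite descriptions of processes. Given $\rho\in\PP$ and $n\in\N$, the integers $k_x:=\lceil|\X|^n\rho(x)\rceil$, $x\in\X^n$, sum to at most $2|\X|^n$. Write them in a fixed order, each as a run of $k_x$ ones followed by a zero. The resulting word $s$ has at most $3|\X|^n$ bits. We call it the {\em $n$-code} of $\rho$, and we allow it to be padded with zeros. It determines the distribution $p^n_s(x):=k_x/\sum_yk_y$ on $\X^n$. Since $p^n_s(x)\ge\rho(x)/2$,
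\begin{equation}\label{eq:code}
 r_n(\rho,p^n_s)\le1 .
\end{equation}
For words $s$ that are not $n$-codes, put $p^n_s:=\gamma$.

\begin{proof}[Proof of Theorem~\ref{th:red}]
For $j$ with $2^j\ge a+2$ let $N_j:=\lfloor(2^j-2)/a\rfloor$, so that $3|\X|^{N_j}\le K_j$, and let $g_j$ be the $N_j$-code of $\rho$ padded to length $K_j$. For smaller $j$ let $g_j$ consist of zeros. Define
$$
 \hat\rho:=\mu_g,\qquad
 \sigma^*:=\frac12\gamma+\frac12\sum_{j:\,2^j\ge a+2}\ \sum_{i=1}^{2^j-1}w_jw_i2^{-i}\sum_{s\in\Lambda_{j,2^i}(\sigma)}p^{N_j}_s .
$$
Given $n$, take the least $j$ with $2^j\ge an+2$. Then $N_j\ge n$ and $2^j\le6an$, so that $2^{j+3}\le48an$. We may assume that $d:=d_{48an}(\hat\rho,\sigma)$ is finite. Put $i:=\lceil2d\rceil+4\le2d+5$.

If $i\ge2^j$, the term $\gamma/2$ gives $r_n(\rho,\sigma^*)\le an+1\le i$. Otherwise $g_j\in\Lambda_{j,2^i}(\sigma)$ by Lemma~\ref{l:enc}, and~(\ref{eq:code}) gives
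$$
 r_n(\rho,\sigma^*)\le r_{N_j}(\rho,\sigma^*)\le 2+i-\log w_j-\log w_i\le 2d+7+4\log(6an),
$$
where we have used that $i+1$ and $j+1$ are at most $2^j$. This proves~(\ref{eq:red}). The last statement follows from~(\ref{eq:tri}).
\end{proof}

{\noindent\bf Example: deterministic encodings do not suffice.} Suppose that~(\ref{eq:red}) held with every $\hat\rho$ deterministic, and take a large even $n$. Let $\sigma$ range over the point masses on words of length $48an$. We get $|\X|^{48an}$ predictors $\sigma^*$, and for each $\rho$ one of them satisfies $r_n(\rho,\sigma^*)\le4\log(6an)+7$. Let $\rho$ be uniform on a set $A$ of $m:=2^{n/2}$ binary words of length $n$. Then $A$ lies in the set of words to which that $\sigma^*$ gives probability at least $2^{1-n}$. This set has at most $2^{n-1}$ elements, so it contains at most a fraction $2^{-m}$ of the possible sets $A$. Hence at least $2^m$ predictors are needed, a contradiction.

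\medskip
We can now answer the two questions of the introduction. Constants in $O(\cdot)$ may depend on~$\mu$.

\begin{theorem}\label{th:size}
Fix any $k\in\N$. Each of the following cardinals equals $\bb$:
\begin{itemize}
\item[$\kappa_1$:] the least size of an unpredictable family;
\item[$\kappa_2$:] the least number of predictable families whose union is unpredictable;
\item[$\kappa_3$:] the least size of a family $\C$ for which no $\rho$ satisfies $r_n(\mu,\rho)=O(\log^{(k)}n)$ for all $\mu\in\C$.
\end{itemize}
Each of the following cardinals equals $\dd$: the least size of a set $R$ of predictors such that
\begin{itemize}
\item[$\lambda_1$:] every process is predicted by some $\rho\in R$;
\item[$\lambda_2$:] every predictable family is predicted by some $\rho\in R$;
\item[$\lambda_3$:] for every $\mu\in\PP$ some $\rho\in R$ satisfies $r_n(\mu,\rho)=O(\log^{(k)}n)$.
\end{itemize}
\end{theorem}
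\begin{proof}
Singletons are predictable, so $\kappa_2\le\kappa_1$ and $\lambda_1\le\lambda_2$. Replacing each predictable family by one of its predictors and using~(\ref{eq:tri}), we get $\kappa_3\le\kappa_2$ and $\lambda_2\le\lambda_3$. We close both chains in three steps.

{\em Step 1: from predictors to slaloms.} Let $f\in F$. For $j\ge3$ let $g_j$ be the concatenation of the words $f(m)$ with $K_{j-2}<m\le K_{j-1}$. Its length is at most $K_{j-1}^2=K_j$, and we pad it to length $K_j$. Let $g_1$ and $g_2$ consist of zeros, and write $\mu^f:=\mu_g$.

For $\sigma\in\PP$ and $K_{j-2}<m\le K_{j-1}$, let $S_m(\sigma)$ consist of the subwords that the members of $\Lambda_{j,K_{j-2}}(\sigma)$ have at the place reserved for $f(m)$. Put $S_m(\sigma):=\emptyset$ for $m\le K_1$. Since the list has fewer than $K_{j-2}$ members, $S(\sigma)$ is a slalom. If $\sigma$ predicts $\mu^f$, then for all large $j$
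$$
 2\,d_{2^{j+3}}(\mu^f,\sigma)+4\le2^{j-2}=\log K_{j-2},
$$
and so $S(\sigma)$ captures $f$ by Lemma~\ref{l:enc}. Hence $\kappa_1\le\bb$ and $\dd\le\lambda_1$.

{\em Step 2: shortening the lists.} Here we compose slaloms, a standard device (cf.\ \cite{GS93}). Let $t_0(j):=j$, $t_{i+1}(j):=2^{t_i(j)}$ and $F_i:=\prod_{j\in\N}\{1,\dots,t_i(j)\}$. We claim that, for each $i$, any subset of $F_i$ of size less than $\bb$ is captured by one slalom, and $\dd$ slaloms suffice to capture all of $F_i$.

For $i=0$ this is trivial. Assume it for $i$, and let $h\in F_{i+1}$. Regard $h(j)$ as a binary word of length $t_i(j)$. Define $f\in F$ by $f(t_i(j)):=h(j)$, with words of zeros at the other coordinates. Given a slalom $S$ that captures $f$, let $h'(j)$ be the position of $h(j)$ in the lexicographically ordered set $S_{t_i(j)}$, or 1 if it is absent. Then $h'\in F_i$. If $S'$ captures $h'$, then $h$ is captured by the slalom whose $j$th set consists of those elements of $S_{t_i(j)}$ whose positions lie in $S'_j$. This slalom depends only on the pair $(S,S')$. For fewer than $\bb$ functions $h$ we can choose a common $S$ and then a common $S'$. For all of $F_{i+1}$ it is enough to take $\dd\cdot\dd$ pairs. Finitely many slaloms cannot capture all of $F$, so $\dd\cdot\dd=\dd$, and the claim follows.

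{\em Step 3: from slaloms to predictors.} Let $n_j:=t_k(j)$, and take $j_0$ such that $3|\X|^{n_j}\le t_{k+2}(j)$ for all $j\ge j_0$. For $\mu\in\PP$ and $j\ge j_0$ let $h_\mu(j)$ be the $n_j$-code of $\mu$, padded to $t_{k+2}(j)$ bits; define the earlier values arbitrarily. Identifying words with numbers as above, we have $h_\mu\in F_{k+3}$. For a slalom $S$ with $S_j\subset\{1,\dots,t_{k+3}(j)\}$ put
$$
 \rho_S:=\sum_{j\ge j_0}\frac{w_j}j\sum_{s\in S_j}p^{n_j}_s .
$$
If $S$ captures $h_\mu$, then~(\ref{eq:code}) gives $r_{n_j}(\mu,\rho_S)\le1+3\log(j+1)$ for all large $j$. For large $n$ take $j:=\lceil\log^{(k)}n\rceil$. Then $n_j\ge n$, and hence $r_n(\mu,\rho_S)=O(\log^{(k+1)}n)$. Together with Step~2 this gives $\bb\le\kappa_3$ and $\lambda_3\le\dd$.
\end{proof}

\begin{corollary}\label{c:ind}
We have
$$
 \add(\Nul)\le\kappa_1\le\min\{\non(\Mgr),\non(\Nul)\},\qquad
 \max\{\cov(\Mgr),\cov(\Nul)\}\le\lambda_1\le\cof(\Nul).
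$$
The statements ``every family of $\aleph_1$ processes is predictable'' and ``fewer than $\cc$ predictors together predict all processes'' are both independent of ZFC.
\end{corollary}
\begin{proof}
The bounds by $\add(\Nul)$ and $\cof(\Nul)$ follow from Theorems~\ref{th:ba} and~\ref{th:size}. The others hold because the sets~(\ref{eq:E}) are meager and null. Thus both statements fail under CH. The first holds under MA${}+\neg$CH. The second holds in the Sacks model, where $\cof(\Nul)=\aleph_1<\cc$ \cite{Bl10}.
\end{proof}

{\noindent\bf Example: total variation.} A measure $\rho$ predicts $\mu$ in total variation exactly when $\mu$ is absolutely continuous with respect to $\rho$ \cite{BD62,KL94}. A measure has at most countably many atoms, so the analogues of $\kappa_1$ and $\lambda_1$ are provably $\aleph_1$ and $\cc$. For the same reason, regret $O(1)$ is impossible against an uncountable set of deterministic sequences. By contrast, under MA regret $O(\log^{(k)}n)$ is possible against any family of size less than $\cc$.

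{\noindent\bf Example: non-realizable problems.} The hardest of the three problems of~\cite{R11} asks for a $\rho$ whose asymptotic average loss, on every process, is at most that of each $\mu\in\C$. The easiest asks for a $\rho$ that predicts $\C$. By~(\ref{eq:tri}), the hardest is solved if $r_n(\mu,\rho)=o(n)$ for all $\mu\in\C$. Hence, for each of the three, the least size of a family with no solution lies between $\kappa_3$ and $\kappa_1$, and so equals $\bb$.

\medskip
For integer-valued observations the thresholds are classical cardinals. No codes are needed in this case, since one symbol can carry any finite amount of information.

\begin{theorem}\label{th:inf}
Let $\X$ be countably infinite. Then $\kappa_1=\kappa_2=\kappa_3=\add(\Nul)$ and $\lambda_1=\lambda_2=\lambda_3=\cof(\Nul)$, even if $\log^{(k)}n$ is replaced by any non-decreasing unbounded $\psi(n)=o(n)$. In particular, all families of $\kappa$ processes are predictable if and only if all unions of $\kappa$ Lebesgue null sets are null.
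\end{theorem}
\begin{proof}
As before, $\kappa_3\le\kappa_2\le\kappa_1$ and $\lambda_1\le\lambda_2\le\lambda_3$. For $f\in\N^\N$ let $z^f$ be the deterministic sequence whose $n$th symbol encodes $f(1),\dots,f(2^{n+1})$. For $\sigma\in\PP$, $n\in\N$ and $2^n\le m<2^{n+1}$, let $S_m$ be the set of values at $m$ encoded by the last symbols of the words $x\in\X^n$ with $\sigma(x)\ge2^{-n}$; let $S_1:=\emptyset$. This is a slalom, and it captures $f$ if $\sigma$ predicts $z^f$. By Theorem~\ref{th:ba}, $\kappa_1\le\add(\Nul)$ and $\cof(\Nul)\le\lambda_1$.

Conversely, choose $n_1<n_2<\dots$ with $\psi(n_j)\ge j$. For $\mu\in\PP$, the function $a_\mu(x):=w_j\mu(x)$, $x\in\X^{n_j}$, is summable on the countable set $\bigcup_j\X^{n_j}$. For a summable function $b$ on this set, which we may take to be strictly positive, let $\rho_b$ pick a word $x$ with probability proportional to $b(x)$ and continue it with zeros. If $b\ge a_\mu$ outside a finite set, then $b\ge ca_\mu$ everywhere for some $c>0$. Hence for $n_{j-1}<n\le n_j$ we have $r_n(\mu,\rho_b)\le-\log w_j+O(1)=O(\psi(n))$. By Theorem~\ref{th:ba}, $\add(\Nul)\le\kappa_3$ and $\lambda_3\le\cof(\Nul)$.
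\end{proof}

\section{Predictability and separability}\label{s:sep}
A family is predictable in total variation exactly when it is separable in the total variation distance~\cite{R10}. We now ask what could replace this distance for average KL divergence. The natural candidates are not symmetric and need not come from a topology, so we use a definition that requires only monotonicity.

\begin{definition}[notion of density]
A notion of density is a map that assigns to each countable $D\subset\PP$ a set $\cl(D)\subset\PP$, such that $D\subset\cl(D)$, and $\cl(D)\subset\cl(D')$ whenever $D\subset D'$. A family $\C$ is separable if $\C\subset\cl(D)$ for some countable $D\subset\C$. The notion characterizes predictability if the separable families are exactly the predictable ones. It is called definable if the set
$$
 \big\{(\mu_0,\mu_1,\dots)\in\PP^\infty:\ \mu_0\in\cl(\{\mu_1,\mu_2,\dots\})\big\}
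$$
is Borel or, more generally, lies in the $\sigma$-algebra generated by the analytic sets.
\end{definition}

{\noindent\bf Examples.} Every topology on $\PP$ gives a notion of density. So does every function $\Delta:\PP^2\to[0,\infty]$ that vanishes on the diagonal, through $\cl(D):=\{\mu:\inf_{\nu\in D}\Delta(\mu,\nu)=0\}$. The latter notion is definable if $\Delta$ is Borel, as are the distances considered in \cite{R10,R11}. It remains definable if $\nu$ ranges over the finite mixtures of elements of $D$.

Two more definable notions come directly from Bayesian prediction. Let $\cl_\exists(D)$ be the set of processes predicted by the mixture over $D$ for {\em some} positive weights, and let $\cl_\forall(D)$ be the set of those predicted for {\em all} positive weights. Separability for $\cl_\exists$ is necessary for predictability by the mixture theorem of~\cite{R10}, and separability for $\cl_\forall$ is clearly sufficient. One might hope for an exact criterion between the two.

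\subsection{Definable notions of density}\label{s:def}
\begin{theorem}\label{th:def}
No definable notion of density characterizes predictability.
\end{theorem}

The only predictable families needed in the proof are of the following simple kind. Divide time into consecutive {\em blocks} of lengths $1,2,3,\dots$. Call a set $Q\subset Z$ {\em thin} if, for each $j$, its elements have at most $2^j$ different prefixes consisting of $j$ blocks. Mixing the uniform distributions on these prefixes with weights $w_j$ gives a predictor with loss $O(\sqrt n)$ on $Q$. Thus thin sets are predictable.

The idea of the proof is that, if all thin sets are separable, then a typical point of a thin set lies in the closure of a typical sequence of its points. The closure of a set does not depend on the order in which the set is listed. This freedom allows one fixed countable set to imitate typical sequences from many thin sets, so that its closure is too large to be predictable.

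Typicality will be in the sense of Baire category; a set is comeager if its complement is meager. We use three known facts. First, sets in the $\sigma$-algebra generated by the analytic sets have the Baire property, and so do their continuous preimages~\cite{Ke95}. Second (Kuratowski--Ulam, see~\cite{Ke95}), a set with the Baire property in a product of two Polish spaces is comeager if and only if comeager many of its sections are comeager. Third (Mycielski~\cite{My64}), for any comeager sets $A_k\subset Z^{k+1}$, $k\ge0$, there is a dense set $Y\subset Z$, which is a countable union of Cantor sets, such that every tuple of $k+1$ distinct points of $Y$ lies in $A_k$.

\begin{lemma}\label{l:enum}
For every comeager $A\subset Z^\infty$ there are comeager sets $A_k\subset Z^{k+1}$, $k\ge0$, with the following property. Let $D\subset Z$ be countable and dense, and let $z\in Z$ satisfy $(z,y^1,\dots,y^k)\in A_k$ for all $k\ge0$ and all distinct $y^1,\dots,y^k\in D$. Then $D$ has an enumeration $y^1,y^2,\dots$ such that $(z,y^1,y^2,\dots)\in A$.
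\end{lemma}
\begin{proof}
Take dense open sets $O_m$ with $\bigcap_mO_m\subset A$. Let $A_k$ be the set of tuples $u\in Z^{k+1}$ for which all the sections $\{v\in Z^\infty:(u,v)\in O_m\}$ are dense. For each $m$ and each non-empty basic open set, the tuples whose section meets this set form a dense open set. Hence $A_k$ is comeager.

We list $D$ in stages, without repetitions. At stage $m$, first append the earliest unused element of $D$ in some fixed enumeration. The current tuple $u=(z,y^1,\dots,y^k)$ lies in $A_k$, so its section of $O_m$ contains a non-empty open box $U_1\times\dots\times U_l\times Z^\infty$. Each $U_i$ contains infinitely many points of $D$, so we can append distinct unused points from $U_1,\dots,U_l$. All continuations of the new tuple lie in $O_m$. In the limit all of $D$ is listed, and the sequence lies in every $O_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:def}]
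Suppose that $\cl$ is definable and characterizes predictability. Let $\Theta$ be the compact space of all length-preserving maps $\theta$ from non-empty binary words to binary words. For $t\in Z$ let $\phi_\theta(t)\in Z$ be the sequence whose $j$th block is $\theta(t_{1..j})$. The set $\phi_\theta(Z)$ is thin. Define
$$
 R:=\big\{(\theta,t^0,t^1,\dots)\in\Theta\times Z^\infty:\ \phi_\theta(t^0)\in\cl(\{\phi_\theta(t^i):i\ge1\})\big\}.
$$
Since $\phi_\theta(t)$ is continuous in $(\theta,t)$, the set $R$ and its sections $R_\theta\subset Z^\infty$ have the Baire property.

{\em Step 1: every $R_\theta$ is comeager.} Otherwise the complement of $R_\theta$ is comeager in a non-empty open box $U_0\times U_1\times\dots\times U_l\times Z^\infty$. The set $R_\theta$ is invariant under permutations of $t^1,t^2,\dots$, and the images of the box under finite permutations of these coordinates have a union that is dense in $U_0\times Z^\infty$. Therefore
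$$
 A:=\{(t^0,t^1,\dots):\ t^0\notin U_0\ \text{ or }\ (t^0,t^1,\dots)\notin R_\theta\}
$$
is comeager. Take the sets $A_k$ from Lemma~\ref{l:enum}, and then $Y$ from Mycielski's theorem. The family $\phi_\theta(Y)$ is thin, hence separable. So $\phi_\theta(Y)\subset\cl(\phi_\theta(D))$ for some countable $D\subset Y$, and by monotonicity we may assume that $D$ is dense in $Z$. The set $Y\cap U_0$ is uncountable, so it contains a point $t^0\notin D$. By Lemma~\ref{l:enum}, $D$ has an enumeration with $(t^0,t^1,\dots)\in A$. This means that $\phi_\theta(t^0)\notin\cl(\phi_\theta(D))$, a contradiction.

{\em Step 2: from thin sets to arbitrary sequences.} By Kuratowski--Ulam, $R$ is comeager. Applying the same theorem in the other direction, we can fix pairwise distinct points $t^0,t^1,\dots$ that form a dense subset of $Z$ and for which $R':=\{\theta:(\theta,t^0,t^1,\dots)\in R\}$ is comeager.

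For a non-empty binary word $s$ of length $|s|$, let $i(s)$ be the least $i\ge0$ such that $t^i$ begins with~$s$. Define $\Psi:Z^\infty\to\Theta$ by letting $\Psi(z^0,z^1,\dots)(s)$ be block number $|s|$ of $z^{i(s)}$. The map $s\mapsto(i(s),|s|)$ is injective, so $\Psi$ is a projection onto a set of coordinates. It is therefore continuous and open, and $A':=\Psi^{-1}(R')$ is comeager.

For $\theta=\Psi(z^0,z^1,\dots)$ we have $\phi_\theta(t^0)=z^0$. Moreover, $\phi_\theta(t^i)$ differs from $z^i$ in finitely many places, because $i(t^i_{1..j})=i$ for all large $j$. For a countable $D\subset Z$ let $D^+$ be the countable set of all finite modifications of its elements. Monotonicity now gives
\begin{equation}\label{eq:gen}
 z^0\in\cl\big(\{z^1,z^2,\dots\}^+\big)\qquad\text{for all }(z^0,z^1,\dots)\in A' .
\end{equation}

{\em Step 3: one countable set with a large closure.} Let $A'_k$ be the sets that Lemma~\ref{l:enum} gives for $A'$. For comeager many $(z,y^1,y^2,\dots)$, the set $D:=\{y^1,y^2,\dots\}$ is dense and $(z,y^{i_1},\dots,y^{i_k})\in A'_k$ for all $k$ and all distinct indices $i_1,\dots,i_k$. By Kuratowski--Ulam, there is one $D$ for which this holds for comeager many $z$. By Lemma~\ref{l:enum} and~(\ref{eq:gen}), all these $z$ belong to $\cl(D^+)$. But the family $\cl(D^+)$ is separable, so some $\rho$ predicts it. Hence the meager set $E(\rho)$ is comeager in $Z$, contradicting the Baire category theorem.
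\end{proof}

\subsection{Arbitrary metrics and topologies}\label{s:arb}
Once definability is dropped, the answer depends on the thresholds of Section~\ref{s:size}.

\begin{theorem}\label{th:ind}
\begin{itemize}
\item[(i)] If $\dd=\aleph_1$, in particular under CH, there is a metric on $\PP$ that characterizes predictability. Moreover, for every countable dense subset $D$ of a family $\C$, some mixture of the elements of $D$ predicts $\C$.
\item[(ii)] If $\bb>\aleph_1$, in particular under MA${}+\neg$CH, no notion of density characterizes predictability.
\end{itemize}
Thus the existence of a metric, of a topology, or of any notion of density that characterizes predictability is independent of ZFC.
\end{theorem}

The metric will be obtained from a partition.
\begin{lemma}\label{l:part}
Suppose that $\PP$ can be partitioned into predictable cells so that each predictable family meets at most countably many cells. Then there is a metric as in Theorem~\ref{th:ind}(i).
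\end{lemma}
\begin{proof}
Take a metric for the weak topology, and add 1 to the distance between any two processes from different cells. Each subset of a cell remains separable. So a family is separable if and only if it meets countably many cells, that is, if and only if it is predictable.

Let $D$ be a countable dense subset of $\C$. Then $\C$ is predictable, so by the mixture theorem of~\cite{R10} it is predicted by some $\nu=\sum_kv_k\mu_k$ with $\mu_k\in\C$. Since $D$ is also weakly dense in $\C$, there are $\nu_{k,n}\in D$ with $\nu_{k,n}(x)\ge\mu_k(x)/2$ for all $x\in\X^n$. The mixture $\nu':=\sum_{k,n}v_kw_n\nu_{k,n}$ satisfies $r_n(\nu,\nu')\le1-\log w_n$, so it predicts $\C$ by~(\ref{eq:tri}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ind}]
{\em (i)} By Theorem~\ref{th:size} we have $\lambda_2=\aleph_1$. So there are predictors $\rho_\alpha$, $\alpha<\omega_1$, such that each predictable family is predicted by one of them. Partition $\PP$ according to the least $\alpha$ for which $\rho_\alpha$ predicts $\mu$. The cells are predictable, and a family predicted by $\rho_\beta$ meets only the countably many cells with $\alpha\le\beta$. It remains to apply Lemma~\ref{l:part}.

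{\em (ii)} Suppose that $\cl$ characterizes predictability. Then $\PP$ is not separable, so we can choose recursively $\mu_\alpha\notin\cl(\{\mu_\beta:\beta<\alpha\})$ for $\alpha<\omega_1$. Each countable subset of $\C:=\{\mu_\alpha:\alpha<\omega_1\}$ is contained in a proper initial segment, so by monotonicity $\C$ is not separable. Yet $\C$ is predictable by Theorem~\ref{th:size}.
\end{proof}

This leaves the case $\bb=\aleph_1<\dd$, in which both answers occur. The {\em Cohen model} and the {\em random model} are obtained from a model of CH by adding, respectively, $\aleph_2$ Cohen reals and $\aleph_2$ random reals. In the first, $\non(\Mgr)=\aleph_1$ and $\cov(\Mgr)=\cc=\aleph_2$; in the second the same holds with $\Nul$ in place of $\Mgr$ \cite{Bl10}. By Theorem~\ref{th:size} and Corollary~\ref{c:ind}, both models satisfy $\bb=\aleph_1$ and $\dd=\cc=\aleph_2$.

\begin{theorem}\label{th:cr}
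\begin{itemize}
\item[(i)] If $\cov(\Mgr)>\aleph_1$, in particular in the Cohen model, no topology on $\PP$ characterizes predictability.
\item[(ii)] In the random model there is a metric as in Theorem~\ref{th:ind}(i).
\end{itemize}
\end{theorem}

Both parts concern the processes that a new predictor shares with the old ones. A Cohen real agrees with each old sequence on infinitely many blocks, so the shared processes are spread over uncountably many old predictors. If the new predictor depends on random reals, then one old predictor, essentially its expectation, predicts all the shared processes.

\begin{proof}
{\em (i)} Suppose that some topology characterizes predictability, and let $\cl$ be its closure operator. The closure of a countable set is separable, hence predictable. For $z\in Z$ let $T(z)$ be the set of sequences obtained from $z$ by replacing any set of blocks with zeros. It is thin, hence separable. For $x,z\in Z$ let $y(x,z)\in T(x)\cap T(z)$ be the sequence that keeps the blocks on which $x$ and $z$ coincide and has zeros elsewhere.

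We construct increasing countable sets $D_\alpha$, $\alpha<\omega_1$, starting from the empty set and taking unions at limits. Given $D_\alpha$, let $\rho_\alpha$ predict $\cl(D_\alpha)$. Since $E(\rho_\alpha)$ is meager, there is a $z_\alpha\in Z$ none of whose finite modifications lies in $E(\rho_\alpha)$. Let $D_{\alpha+1}$ be the union of $D_\alpha$ and a countable dense subset of $T(z_\alpha)$.

In the usual topology of $Z$ the map $x\mapsto y(x,z_\alpha)$ is continuous, so
$$
 G_\alpha:=\{x\in Z:\ y(x,z_\alpha)\notin E(\rho_\alpha)\}
$$
is a countable intersection of open sets. It contains all finite modifications of $z_\alpha$, so it is dense and hence comeager. Since $\cov(\Mgr)>\aleph_1$, some $x$ belongs to all the sets $G_\alpha$. Put $y_\alpha:=y(x,z_\alpha)$. Then $y_\alpha\in\cl(D_{\alpha+1})\setminus\cl(D_\alpha)$. Every countable subset of $\C:=\{y_\alpha:\alpha<\omega_1\}$ lies in some closed set $\cl(D_\alpha)$, and this set misses $y_\alpha$. So $\C$ is not separable. But $\C\subset T(x)$ is predictable, a contradiction.

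{\em (ii)} Let $V$ satisfy CH, and let $G\in\{0,1\}^{\omega_2}$ be generic for the measure algebra of fair coin tossing. For $\alpha<\omega_2$ put $V^\alpha:=V[G|_\alpha]$. We use the following standard facts~\cite{Ku84}. Cardinals are preserved, and each $V^\alpha$ satisfies CH. Every real of $V[G]$ has the form $h(G|_J)$, where $J\in V$ is a countable subset of $\omega_2$ and $h$ is a Borel function coded in $V$. For such a $J$, the point $G|_{J\setminus\alpha}$ avoids all null Borel sets coded in $V^\alpha$. We work in $V[G]$, and treat a process as the real that lists its probabilities of words.

{\em Step 1: the partition.} For each $\alpha$ enumerate the processes of $V^\alpha$ as $\sigma^\alpha_\beta$, $\beta<\omega_1$. For $\mu\in\PP$ let $\alpha(\mu)$ be the least $\alpha$ such that some process of $V^\alpha$ predicts $\mu$. It exists because $\mu$ itself lies in some $V^\alpha$. Let $\beta(\mu)$ be the least $\beta$ such that $\sigma_\beta^{\alpha(\mu)}$ predicts $\mu$. Partition $\PP$ by the value of $(\alpha(\mu),\beta(\mu))$. The cells are predictable. By Lemma~\ref{l:part} it is enough to show that the processes predicted by a fixed $\rho=h(G|_J)$ meet countably many cells. We may assume that $h$ takes values in $\PP$.

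{\em Step 2: averaging the predictor.} Fix $\alpha<\omega_2$. For $g\in\{0,1\}^{J\setminus\alpha}$ write $\rho_g:=h(G|_{J\cap\alpha},g)$, and define
$$
 \bar\rho:=\int\rho_g\,dg,\qquad \rho^\alpha:=\tfrac12(\bar\rho+\gamma),
$$
where the integral is with respect to fair coin tossing. We claim that $\rho^\alpha$ predicts every $\mu$ that is predicted both by $\rho$ and by some $\sigma\in V^\alpha$.

Take a rational $\delta>0$ and let $B_n(g):=\{x\in\X^n:\rho_g(x)>2^{\delta n}\bar\rho(x)\}$. By Markov's inequality, each $x$ belongs to $B_n(g)$ with probability at most $2^{-\delta n}$, so that $\int\sigma(B_n(g))\,dg\le2^{-\delta n}$. By Markov's inequality again and the Borel--Cantelli lemma, for almost every $g$ we have $\sigma(B_n(g))\le2^{-\delta n/2}$ for all large $n$. The exceptional set is Borel and is coded in $V^\alpha$, so the bound holds for $g=G|_{J\setminus\alpha}$. For this $g$ we have $\rho_g=\rho$, and we write $B_n:=B_n(g)$. Since $\sigma$ predicts $\mu$, inequality~(\ref{eq:dp}) gives $\mu(B_n)\to0$. The ratio $\rho(x)/\rho^\alpha(x)$ is at most $2^{1+\delta n}$ outside $B_n$ and at most $2|\X|^n$ on $B_n$. Therefore
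$$
 d_n(\mu,\rho^\alpha)\le d_n(\mu,\rho)+1+\delta n+\mu(B_n)\,n\log|\X|=\delta n+o(n).
$$
As $\delta$ was arbitrary, the claim follows.

{\em Step 3: counting the cells.} Let $\rho$ predict $\mu$, and put $\alpha:=\alpha(\mu)$. By Step~2, $\rho^\alpha$ predicts $\mu$. The process $\rho^\alpha$ is defined from $h$ and $G|_{J\cap\alpha}$, so it lies in $V^{\alpha'}$, where $\alpha':=\sup\{\xi+1:\xi\in J\cap\alpha\}\le\alpha$. By minimality, $\alpha=\alpha'$. A countable set of ordinals has countably many initial segments, so there are countably many possibilities for $\alpha(\mu)$. For each of them, $\beta(\mu)$ is at most the index of $\rho^\alpha$ in the enumeration of the processes of $V^\alpha$. This index is a countable ordinal that does not depend on~$\mu$.
\end{proof}

\section{Discussion}\label{s:disc}
By~\cite{R10}, a predictor for a family can always be built from a countable subset and a sequence of weights. Theorem~\ref{th:def} shows that the weights cannot be left out of this description: no definable monotone rule that looks only at the subset recognizes the predictable families. Metrics that do recognize them exist in some models of set theory, but they are never Borel. An explicit characterization of predictability must therefore have a form other than separability.

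Several questions remain. For a finite alphabet our proof of Theorem~\ref{th:size} uses stochastic processes, and we have seen that Theorem~\ref{th:red} cannot do without them. We do not know whether the least size of an unpredictable family of deterministic binary sequences can be larger than $\bb$. Nor do we know whether, for a finite alphabet, the iterated logarithms in Theorem~\ref{th:size} can be replaced by an arbitrary unbounded function, as they can in Theorem~\ref{th:inf}. Theorem~\ref{th:cr} shows that the values of $\bb$, $\dd$ and $\cc$ do not determine whether a suitable metric exists, and it would be interesting to find a combinatorial principle equivalent to its existence. Finally, the same questions can be asked for other criteria, such as almost sure convergence of the next-step probabilities without time-averaging.

\end{document}
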